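# Which dependence structures give valid variational Bayesian interval estimates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational Bayes gives interval estimates that are too narrow, and the usual remedy is to allow more dependence in the approximation. We determine what this achieves in regular, identifiable models with a fixed-dimensional parameter and one latent variable for each of $n$ independent observations. The approximation may be any Bayesian network with $o(n^2)$ edges and unrestricted conditional distributions, in which the parameter is a single node that may depend on all its predecessors. We prove that the optimal approximation is asymptotically normal in the parameter, and we find the limiting covariance matrix. Edges between latent variables have no effect on it. If every latent variable carries some missing information, the limit is correct if and only if all but $o(n)$ of them are children of the parameter. Collapsed variational Bayes is therefore inadequate, and remains so when a graph of treewidth $o(n)$ is added. In contrast, mixtures of $K$ product distributions become exact as $K$ grows, and we find the rates at which they do so.

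## 1 INTRODUCTION

Variational Bayes replaces the joint posterior distribution of a parameter $\Theta$ and latent variables $S=(s_1,\dots,s_n)$ by the nearest member of a tractable family. For normal mixtures and the family $q(\Theta)q(S)$, Wang and Titterington (2005) showed that the limiting variational covariance matrix is smaller than the inverse of the Fisher information. General limit theorems for mean-field families have since been given by Wang and Blei (2019), Han and Yang (2019) and Zhang and Yang (2024), and overfitted mixtures have been treated by Pham et al. (2026). The intervals can also be corrected by an additional calibration step (Giordano et al. (2018); Liu and Li (2025)).

Since the fault comes from an independence assumption, much work has gone into weakening that assumption. One can retain a tractable graph among the latent variables (Saul and Jordan (1996)). One can let $\Theta$ depend on $S$, as in collapsed or partially factorised methods (Teh et al. (2007); Sung et al. (2008); Fasano et al. (2022)). One can let $S$ depend on $\Theta$ (Hoffman and Blei (2015)). Finally, one can mix several factorised distributions (Jaakkola and Jordan (1998)).

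The closest theoretical results concern particular families. Fasano et al. (2022) study probit regression with a growing number of covariates, Goplerud et al. (2025) study high-dimensional mixed models, and Sheng et al. (2025) study star graphs. We know of no result that says which structures repair the intervals in the setting where their inadequacy was found.

We answer this question for Bayesian networks with $o(n^2)$ edges in which $\Theta$ is one node and may depend on all its predecessors. The model is assumed to be regular and identifiable, with independent observations. Let $I$ be the Fisher information. Let $A$ be the missing information carried by the latent variables that precede $\Theta$, and $B$ that carried by those which follow $\Theta$ without being its children. We show that the limiting variational covariance matrix is

$$\Sigma=J^{-1}+J^{-1}AJ^{-1},\qquad J=I+A+B. \tag{1}$$

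The theorem of Wang and Titterington corresponds to the graph with no edges. Formula (1) does not involve the edges among the latent variables, and it equals $I^{-1}$ only when $A=B=0$. We also show that mixing, unlike adding such edges, does repair the intervals.

The difficulty is that a sparse network can represent strong global dependence. One latent variable may summarise half of the others and then steer the rest. We must show that this never gains even a constant in free energy.

The idea is that the total displacement caused by all the conditional distributions can be estimated from a small random sample of them, and is therefore almost a function of $o(n)$ latent variables. The sampling device is Maurey's (Pisier (1981)). Conditioning on a few variables is familiar from correlation rounding (Jain et al. (2019)), where it usually controls the free energy to within $o(n)$; here we need $o(1)$. As in Wang and Blei (2019), the optimum is identified by matching upper and lower bounds in a limiting problem.

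## 2 THE LATENT VARIABLE MODEL AND THE STRUCTURED APPROXIMATIONS

Let $(y_i,s_i)$, $i=1,\dots,n$, be independent with density $p(y,s|\Theta^*)$, and suppose that only $Y=(y_1,\dots,y_n)$ is observed. We call the $s_i$ labels, although they may take values in any Polish space. We write $p$ for the joint posterior distribution,

$$p(\Theta,S|Y)=p(\Theta|Y)\prod_{i=1}^n p(s_i|y_i,\Theta).$$

Let $\hat\Theta$ be the maximum likelihood estimator and put $\theta=\sqrt n(\Theta-\hat\Theta)$. We assume the following conditions throughout.

**(C1)** The Fisher information $I$ is nonsingular and $\sqrt n(\hat\Theta-\Theta^*)\to\mathcal N(0,I^{-1})$ in distribution. With probability 1, $\hat\Theta\to\Theta^*$ and the posterior density of $\theta$ converges, uniformly on compact sets, to the density $\varphi$ of $\mathcal N(0,I^{-1})$.

**(C2)** The set $\{s:p(s|y,\Theta)>0\}$ does not depend on $\Theta$. On a ball around $\Theta^*$, the function $\log p(s|y,\Theta)$ has continuous derivatives in $\Theta$ of orders one to three, bounded in norm by some $G(s,y)\ge1$. With the supremum taken over this ball,

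$$\gamma(y)=\int G(s,y)^4\sup_\Theta p(s|y,\Theta)\,ds$$

has finite expectation.

The leading example is a mixture of $m\ge2$ distinct normal densities on $\mathbb R^d$, with unknown positive weights, means and precision matrices. To remove label switching, take a prior with a continuous positive density on a compact parameter set that contains $\Theta^*$ in its interior and contains no relabelling of it. Then (C1) is classical (Walker (1969); Redner and Walker (1984)), and (C2) holds with $G$ a polynomial in $|y|$.

Define

$$V(y,\Theta)=\int[\nabla\log p(s|y,\Theta)][\nabla\log p(s|y,\Theta)]'\,p(s|y,\Theta)\,ds,\qquad M=\mathbb E\,V(y,\Theta^*).$$

Thus $M$ is the missing information and $I+M$ is the complete-data information (Louis (1982)). The mean-field limiting covariance matrix is $\Psi=(I+M)^{-1}$. For $N\subset\{1,\dots,n\}$ we write

$$V_i=V(y_i,\hat\Theta),\qquad V_N=n^{-1}\sum_{i\in N}V_i .$$

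A *structure* consists of an ordering of $\Theta,s_1,\dots,s_n$, a set $\mathrm{pa}(i)$ of earlier labels for each label $i$, and a set $W$ of labels later than $\Theta$, called its *children*. Let $U$ be the set of labels earlier than $\Theta$, and $F$ the set of labels in neither $U$ nor $W$. The corresponding family $\mathcal Q_n$ consists of all distributions

$$q(\Theta,S)=\prod_{i\in U}q_i(s_i|s_{\mathrm{pa}(i)})\;q(\Theta|s_U)\prod_{i\in W}q_i(s_i|s_{\mathrm{pa}(i)},\Theta)\prod_{i\in F}q_i(s_i|s_{\mathrm{pa}(i)}). \tag{2}$$

The factors are unrestricted, and the structure may depend on the data. We call it *sparse* if

$$e_n=\sum_i|\mathrm{pa}(i)|=o(n^2).$$

When $e_n=0$, placing all labels in $F$ gives ordinary variational Bayes and placing them all in $U$ gives collapsed variational Bayes. Placing them all in $W$ gives a family that contains $p$.

Maximising the negative free energy is equivalent to minimising the Kullback–Leibler divergence $\mathrm{KL}(q\|p)$. We call a sequence $q\in\mathcal Q_n$ *optimal* if its divergence is within $o(1)$ of the infimum.

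## 3 THE CONVERGENCE OF STRUCTURED APPROXIMATIONS AND THEIR LIMITING COVARIANCE MATRICES

Put $\gamma_i=\gamma(y_i)$. By the strong law of large numbers, with probability 1,

$$n^{-1}\sum_{i}\gamma_i=O(1),\qquad n^{-1}\sum_{i\in H}\gamma_i\to0\ \text{ whenever }|H|=o(n). \tag{3}$$

By (C2), $\|V_i\|\le\gamma_i$ and $\|V_i-V(y_i,\Theta^*)\|\le C\gamma_i|\hat\Theta-\Theta^*|$ for large $n$. Hence also $n^{-1}\sum_iV_i\to M$ with probability 1. We fix a data sequence for which these statements and the almost sure statements in (C1) hold. All remaining randomness in this section concerns $(\theta,S)$.

Let

$$r_i^\theta=p(\cdot|y_i,\hat\Theta+\theta/\sqrt n),\qquad P_N^\theta=\prod_{i\in N}r_i^\theta.$$

We omit $\theta$ when it is zero and $N$ when it contains all labels. Let $u_i(s)=\nabla\log p(s|y_i,\hat\Theta)$. For a sequence $b\to\infty$ with $b=o(n^{1/6})$, define

$$\xi_i=u_i1\{|u_i|\le b\}-\mathbb E_{r_i}\big[u_i1\{|u_i|\le b\}\big],\qquad X_N=n^{-1/2}\sum_{i\in N}\xi_i(s_i).$$

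**Lemma 1.** *Fix $R$. For large $n$, uniformly in $N$ and in $|\theta|,|t|\le R$,*

$$\mathrm{KL}(r_i^\theta\|r_i)\le R^2\gamma_i/n, \tag{4a}$$

$$\log\frac{dP_N^\theta}{dP_N}=\theta'X_N-\tfrac12\theta'V_N\theta+\varepsilon_N(\theta),\qquad \mathbb E_P\sup_{|\theta|\le R}\varepsilon_N(\theta)^2\to0, \tag{4b}$$

$$\log\mathbb E_{P^\theta}\,e^{t'X_N}=t'V_N\theta+\tfrac12t'V_Nt+o(1). \tag{4c}$$

*Proof.* The divergence in (4a) is at most $\int(r_i^\theta-r_i)(\log r_i^\theta-\log r_i)\,ds$. Apply the mean value theorem to both factors.

Under $r_i$, the score $u_i$ has mean zero, the Hessian of the log density has mean $-V_i$, and $\mathbb E|u_i-\xi_i|^2\le\gamma_i/b^2$. In the Taylor expansion of the left side of (4b), replacing $u_i$ by $\xi_i$ therefore costs $O(1/b)$ in $L^2(P)$. The centred Hessian term and the third-order term are $O(n^{-1/2})$ in $L^2(P)$. This proves (4b).

For (4c), Taylor's theorem gives $\|r_i^\theta-r_i(1+\theta'u_i/\sqrt n)\|_1=O(\gamma_i/n)$. Since $|\xi_i|\le2b$,

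$$x_i:=\mathbb E_{r_i^\theta}e^{t'\xi_i/\sqrt n}-1=\frac{t'V_i\theta+\frac12t'V_it}{n}+O\Big(\frac{\gamma_i}{n}\Big[\frac1{b^2}+\frac{b^3}{\sqrt n}\Big]\Big).$$

Moreover $\max_i|x_i|=O(b/\sqrt n)$ and $\sum_i|x_i|=O(1)$. Hence $\sum_N\log(1+x_i)=\sum_Nx_i+o(1)$. □

We use the standard properties of the divergence: the chain rule, convexity, monotonicity under measurable maps, joint lower semicontinuity under weak convergence (Posner (1975)), and the inequality

$$\mathrm{KL}(Q\|Q')\ge\mathbb E_Qf-\log\mathbb E_{Q'}e^f. \tag{5}$$

By (5), bounded divergence implies contiguity. Thus (4a) and (C1) show that the posterior distribution of $S$ is contiguous to $P$. If $\mathrm{KL}(q\|p)$ is bounded, the same holds for the distribution of $S$ under $q$, and $\theta$ and $X_N$ are tight under $q$.

For a label $i$ whose conditional density under $q$, given its predecessors, is $q_i$, define the random quantities

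$$h_i^2=\int(\sqrt{q_i}-\sqrt{r_i})^2ds,\qquad \delta_i=\int\xi_iq_i\,ds,\qquad D_N=n^{-1/2}\sum_{i\in N}\delta_i .$$

Since $\|q_i-r_i\|_1\le2h_i$, we have $|\delta_i|\le4bh_i$. The first part of the next lemma is the Hellinger criterion for contiguity (Jacod and Shiryaev (2003), Chapter V).

**Lemma 2.** *Suppose that $V_U\to A$, and that the distribution $q_U$ of $s_U$ is absolutely continuous and contiguous with respect to $P_U$. Then, under $q_U$, the sum $\sum_Uh_i^2$ is tight and $X_U-D_U\to\mathcal N(0,A)$ in distribution.*

*Proof.* Put $f=dq_U/dP_U$. Since $P_U(f>x)\le1/x$, contiguity makes $f$ tight under $q_U$. Each factor of

$$\Lambda=\prod_{i\in U}\frac{\sqrt{r_i(s_i)/q_i(s_i)}}{1-h_i^2/2}$$

has conditional mean one, so $\mathbb E_q\Lambda=1$. The first assertion follows from $\exp(\frac12\sum_Uh_i^2)\le\Lambda\sqrt f$.

The vector $X_U-D_U$ is a sum of martingale differences bounded by $4b/\sqrt n$. The sum of their conditional covariance matrices is

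$$V_U+o(1)+O\Big(b^2n^{-1}\sum_Uh_i\Big).$$

This tends to $A$ in probability, because $\sum_Uh_i\le(n\sum_Uh_i^2)^{1/2}$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives the second assertion. □

Sparsity enters only through the following lemma. Choose integers $k\to\infty$ such that $k\le n$ and $k^2e_n/n^2\to0$, and take $b=k^{1/8}$.

**Lemma 3.** *Suppose that the structure is sparse, that $V_U$ converges, and that $q\in\mathcal Q_n$ has bounded divergence from $p$. Then there are non-random sets $H$ with $|H|=o(n)$, and functions $\hat D=(\hat D_U,\hat D_F)$ of $s_H$, such that*

$$D_U-\hat D_U\to0,\qquad D_{F\setminus H}-\hat D_F\to0$$

*in probability under $q$.*

*Proof.* The chain rule gives

$$\mathrm{KL}(q\|p)=\mathrm{KL}\big(q(\theta,s_U)\,\|\,p(\theta,s_U)\big)+\sum_{i\notin U}\mathbb E_q\mathrm{KL}(q_i\|r_i^\theta). \tag{6}$$

For $i\in F$ we have $h_i^2\le2\mathrm{KL}(q_i\|r_i^\theta)+2\mathrm{KL}(r_i^\theta\|r_i)$. By (6), (4a), the tightness of $\theta$ and Lemma 2, the sum $T=\sum_{U\cup F}h_i^2$ is tight.

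Draw $i_1,\dots,i_k$ uniformly from $\{1,\dots,n\}$, independently of one another and of $(\theta,S)$. For $N=U$ and $N=F$ put

$$\hat D_N=\frac{\sqrt n}{k}\sum_{j:\,i_j\in N}\delta_{i_j},\qquad\text{and let}\qquad H=\bigcup_{j=1}^k\mathrm{pa}(i_j).$$

For $i\in U\cup F$, the quantity $\delta_i$ depends only on $s_{\mathrm{pa}(i)}$. Hence, once the indices are fixed, $\hat D$ is a function of $s_H$.

Given $(\theta,S)$, the vector $\hat D$ has mean $(D_U,D_F)$ and mean squared error at most

$$k^{-1}\sum_{U\cup F}|\delta_i|^2\le16b^2T/k,$$

which tends to zero in probability. Also $\mathbb E|H|\le ke_n/n$. Therefore the average over the indices of

$$\mathbb E_q\min\{1,|\hat D-(D_U,D_F)|\}+k|H|/n$$

tends to zero. Fix indices at which this quantity is no larger than its average. It remains to note that $|D_{F\cap H}|\le4b(T|H|/n)^{1/2}\to0$ in probability, since $b^2\le k$. □

We can now state the main result.

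**Theorem 1.** *Under (C1) and (C2), the following holds with probability 1 for every sparse sequence of structures. Put $A_n=V_U$, $B_n=V_F$ and $J_n=I+A_n+B_n$. Then*

$$\inf_{q\in\mathcal Q_n}\mathrm{KL}(q\|p)=\tfrac12\log\det(J_nI^{-1})-\tfrac12\operatorname{tr}(J_n^{-1}A_n)+o(1). \tag{7}$$

*For every optimal sequence $q$, the bounded Lipschitz distance between the distribution of $\sqrt n(\Theta-\hat\Theta)$ under $q$ and $\mathcal N(0,\Sigma_n)$ tends to zero, where*

$$\Sigma_n=J_n^{-1}+J_n^{-1}A_nJ_n^{-1}.$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the assertions hold. We may therefore assume that $A_n\to A$ and $B_n\to B$. Let $J$ and $\Sigma$ be as in (1), and let $\kappa$ be the limit of the right side of (7).

Define two normal distributions of a pair $(\theta,X)$:

$$p_\infty:\quad\theta\sim\mathcal N(0,I^{-1}),\quad X|\theta\sim\mathcal N(A\theta,A);$$

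$$q_\infty:\quad X\sim\mathcal N(0,A),\quad\theta|X\sim\mathcal N(J^{-1}X,J^{-1}).$$

Even if $A$ is singular, $p_\infty$ has density $\varphi(\theta)\exp(\theta'X-\frac12\theta'A\theta)$ with respect to $d\theta\otimes\mathcal N(0,A)$. Consequently

$$\log\frac{dq_\infty}{dp_\infty}=\tfrac12\log\det(JI^{-1})-\tfrac12\theta'B\theta-\tfrac12X'J^{-1}X. \tag{8}$$

*Step 1: an upper bound.* We construct a member of $\mathcal Q_n$ that uses no edges between labels. Draw $s_U$ and $s_F$ from $P$. Independently draw $\eta$ from $\mathcal N(0,J^{-1})$ conditioned on $|\eta|\le R$, and call its density $g_R$. Put $\theta=J^{-1}[X_U]_R+\eta$, where $[\cdot]_R$ is projection onto the ball of radius $R$. Finally draw $s_W$ from $P_W^\theta$.

Here $\theta$ is bounded, and $X_F$ is centred and independent of $\theta$. By (C1) and (4b), the divergence from $p$ is

$$\mathbb E\big\{\log g_R(\eta)-\log\varphi(\theta)-\theta'X_U+\tfrac12\theta'(A+B)\theta\big\}+o(1).$$

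The vector $X_U$ is bounded in $L^2$ and converges to $\mathcal N(0,A)$. Let $n\to\infty$ and then $R\to\infty$. The expression tends to

$$\mathbb E_{q_\infty}\Big\{\log\frac{dq_\infty}{dp_\infty}+\tfrac12\theta'B\theta\Big\}=\kappa.$$

Thus every optimal sequence satisfies $\limsup\mathrm{KL}(q\|p)\le\kappa$. Fix such a sequence, and take $H$ and $\hat D$ from Lemma 3.

*Step 2: splitting the divergence.* Apply the chain rule to $(\theta,s_{U\cup H})$. For $i\in H\setminus U$, the conditional distribution of $s_i$ given $\theta$, $s_U$ and the earlier labels of $H$ is an average of the distributions $q_i$. Its counterpart under $p$ is $r_i^\theta$. By convexity, its contribution is at most the $i$th term of the sum in (6). Since $(\theta,X_U,\hat D)$ is a function of $(\theta,s_{U\cup H})$,

$$\mathrm{KL}(q\|p)\ge\mathrm{KL}\big(q(\theta,X_U,\hat D)\,\|\,p(\theta,X_U,\hat D)\big)+\mathbb E_q\sum_{i\in F\setminus H}\mathrm{KL}(q_i\|r_i^\theta). \tag{9}$$

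At each realisation of $(\theta,S)$, apply (5) to each summand with $f=t'\xi_i/\sqrt n$. By (4c), (3) and Lemma 3,

$$\sum_{i\in F\setminus H}\mathrm{KL}(q_i\|r_i^\theta)\ge t'(\hat D_F-B\theta)-\tfrac12t'Bt+o_q(1), \tag{10}$$

where the remainder tends to zero in probability uniformly over bounded sets of $t$.

Taking $t$ to be plus or minus a coordinate vector shows that $\hat D_F$ is tight. Lemmas 2 and 3 show that $\hat D_U$ is tight. Along a subsequence, therefore, $(\theta,X_U,\hat D)$ converges under $q$ to some $(\theta,X,D)$, where $D=(D_1,D_2)$ and

$$X-D_1\sim\mathcal N(0,A). \tag{11}$$

Let $Q_D$ be the conditional distribution of the limiting pair $(\theta,X)$ given $D$.

*Step 3: the first term of (9).* Fix $\theta$. By (3) and (4a), $P_H^\theta-P_H\to0$ in total variation. Under $P^\theta$, (4c) gives $X_{U\cap H}\to0$ and $X_{U\setminus H}\to\mathcal N(A\theta,A)$, and the latter vector is independent of $s_H$.

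Now integrate over the posterior distribution of $\theta$. Along a further subsequence, the distribution of $(\theta,X_U,\hat D)$ under $p$ converges to a product $p_\infty\otimes\nu$. Here we regard $\hat D$ as taking values in the one-point compactification of its space. By lower semicontinuity and the chain rule, the lower limit of the first term of (9) is at least $\mathbb E\,\mathrm{KL}(Q_D\|p_\infty)$.

This expectation is finite, so $(\theta,X)$ has finite second moments by (5). Put

$$\bar\theta=\mathbb E(\theta|D),\qquad\tilde\theta=\theta-\bar\theta,\qquad\tilde X=X-\mathbb E(X|D),$$

and let $\tilde Q$ be the distribution of $(\tilde\theta,\tilde X)$.

Centring a distribution reduces its divergence from the centred normal $p_\infty$ by half the squared Mahalanobis length of its mean. For $Q_D$, that squared length is at least $\bar\theta'I\bar\theta$. Convexity then gives

$$\mathbb E\,\mathrm{KL}(Q_D\|p_\infty)\ge\mathrm{KL}(\tilde Q\|p_\infty)+\tfrac12\mathbb E\,\bar\theta'I\bar\theta. \tag{12}$$

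Since the conditional mean is the best predictor of $X$ from $D$, (11) implies

$$\mathbb E\,\tilde X\tilde X'\le A. \tag{13}$$

*Step 4: the second term of (9).* Maximise (10) over $|t|\le R$, apply Fatou's lemma, and let $R\to\infty$. The lower limit of the second term is at least

$$\mathbb E\sup_t\big\{t'(D_2-B\theta)-\tfrac12t'Bt\big\}.$$

At $t=-\tilde\theta$, the expression in braces equals $\frac12\tilde\theta'B\tilde\theta-\tilde\theta'(D_2-B\bar\theta)$. The last term has conditional mean zero given $D$. The lower limit is therefore at least $\frac12\mathbb E\,\tilde\theta'B\tilde\theta$.

*Step 5: matching the bounds.* Combine Step 4 with (12), and then use (8) and (13):

$$\begin{aligned}
\liminf\mathrm{KL}(q\|p)&\ge\mathrm{KL}(\tilde Q\|p_\infty)+\tfrac12\mathbb E\,\tilde\theta'B\tilde\theta+\tfrac12\mathbb E\,\bar\theta'I\bar\theta\\
&=\mathrm{KL}(\tilde Q\|q_\infty)+\tfrac12\log\det(JI^{-1})-\tfrac12\mathbb E\,\tilde X'J^{-1}\tilde X+\tfrac12\mathbb E\,\bar\theta'I\bar\theta\\
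&\ge\kappa+\mathrm{KL}(\tilde Q\|q_\infty)+\tfrac12\mathbb E\,\bar\theta'I\bar\theta .
\end{aligned}$$

Comparison with Step 1 proves (7), and forces $\bar\theta=0$ and $\tilde Q=q_\infty$. Under $q_\infty$ the distribution of $\theta$ is $\mathcal N(0,\Sigma)$. □

**Remark 1.** The theorem covers junction-tree families. A decomposable graph on $(\Theta,S)$ with $o(n^2)$ edges can be directed with $\Theta$ first, which gives a family of the form (2).

It also covers collapsed families in which $q(S)$ factorises over an undirected graph of treewidth $w=o(n)$. Triangulation places such a family inside a family (2) with $e_n\le nw$, and it contains the collapsed family with no edges between labels. By (7) the three infima agree to within $o(1)$, so its optimal sequences are also optimal in the larger family.

**Remark 2.** If $M\ne0$, the condition $e_n=o(n^2)$ cannot be replaced by $e_n\le cn^2$ for any $c>0$. Let $U$ consist of the first $\lfloor\epsilon n\rfloor$ labels, join every pair of them, and make all other labels children of $\Theta$. This family has at most $\epsilon^2n^2/2$ edges between labels and contains $p$. However, $A=\epsilon M$, so (1) differs from $I^{-1}$ by Theorem 2 below.

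## 4 COMPARISON WITH THE INVERSE FISHER INFORMATION

Fix a vector $a\ne0$. By the *variational interval* we mean the equal-tailed $1-\alpha$ credible interval for $a'\Theta$ under an optimal $q$, chosen measurably in the data. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** *Assume (C1) and (C2), and let the structures be sparse with probability 1.*

*(i) Suppose that $A_n$ and $B_n$ converge almost surely to constant matrices $A$ and $B$. Then $\Psi\le\Sigma\le I^{-1}$, and the coverage probability of the variational interval tends to*

$$2\Phi\Big(z_\alpha\sqrt{a'\Sigma a/a'I^{-1}a}\Big)-1. \tag{14}$$

*This equals $1-\alpha$ if and only if $(A+B)I^{-1}a=0$.*

*(ii) Suppose that $V(y,\Theta^*)\neq0$ almost surely. Then, with probability 1, $\Sigma_n\to I^{-1}$ if and only if all but $o(n)$ labels are children of $\Theta$.*

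*(iii) In the normal mixture of Section 2, suppose that at least $\epsilon n$ labels are not children of $\Theta$, for a fixed $\epsilon>0$. Then the upper limit of the coverage probability is less than $1-\alpha$, unless $a=\nabla_\Theta\mathbb E_\Theta g(y)|_{\Theta^*}$ for a polynomial $g$ of degree at most two.*

*Proof.* (i) Since $A+B\le M$, we have $\Sigma\ge J^{-1}\ge\Psi$. Expanding $(J-A)^{-1}=(I+B)^{-1}$ twice around $J^{-1}$ gives

$$I^{-1}-\Sigma=\big[I^{-1}-(I+B)^{-1}\big]+J^{-1}A(I+B)^{-1}AJ^{-1}. \tag{15}$$

Both terms are nonnegative definite. Put $v=I^{-1}a$. The first term annihilates $a$ exactly when $Bv=0$, and the second exactly when $AJ^{-1}a=0$. If both conditions hold, then $J^{-1}a=(I+B)^{-1}a=v$, so $Av=0$. Conversely, $(A+B)v=0$ implies $Av=Bv=0$ and $J^{-1}a=v$.

By Theorem 1, the endpoints of the interval are

$$a'\hat\Theta\pm z_\alpha(a'\Sigma_na/n)^{1/2}+o(n^{-1/2}). \tag{16}$$

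Together with (C1), this gives (14).

(ii) The matrices $A_n$ and $B_n$ are bounded. By the equality condition in (15), $\Sigma_n\to I^{-1}$ if and only if $V_{U\cup F}\to0$. By (3), this holds when $|U\cup F|=o(n)$.

Conversely, given $\epsilon>0$, choose $c>0$ such that $\operatorname{tr}V(y,\Theta^*)<c$ has probability less than $\epsilon/2$. Eventually every set $N$ of at least $\epsilon n$ labels satisfies $\operatorname{tr}V_N\ge c\epsilon/2-o(1)$.

(iii) The function $v'V(y,\Theta^*)v$ is nonnegative and real analytic in $y$. It is therefore either identically zero or positive almost everywhere.

In the first case, $v'\nabla\log p(y,s|\Theta^*)$ is the same function $g(y)$ for every $s$. For normal components, $g$ is a polynomial of degree at most two. Averaging over $s$ given $y$ shows that $g=v'\nabla\log p(y|\Theta^*)$. Hence

$$a=Iv=\mathbb E[g(y)\nabla\log p(y|\Theta^*)]=\nabla_\Theta\mathbb E_\Theta g(y)\big|_{\Theta^*}.$$

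In the second case, the argument for (ii) eventually bounds $v'(A_n+B_n)v$ below by a positive constant. By (15) and compactness, the same is true of $a'(I^{-1}-\Sigma_n)a$. The assertion follows from (16). □

For collapsed approximations $A=M$ and $B=0$, so that

$$\Sigma=\Psi+\Psi M\Psi$$

whatever sparse graph is placed on the labels. Choose coordinates in which $I$ and $M$ are both diagonal. In a coordinate whose fraction of missing information is $\lambda$, ordinary variational Bayes reports a proportion $1-\lambda$ of the correct variance. Every sparse collapsed approximation reports the proportion $1-\lambda^2$. Collapsing can thus at most double the variance, although the factor required, $(1-\lambda)^{-1}$, may be arbitrarily large.

## 5 MIXTURES OF PRODUCT DISTRIBUTIONS

We now consider the proposal of Jaakkola and Jordan (1998) and its collapsed version. Let $\Delta_{n,K}$ and $\Delta^c_{n,K}$ be the infima of $\mathrm{KL}(q\|p)$ over the respective families

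$$\sum_{j=1}^Kw_j\,q_j(\Theta)\prod_{i=1}^nq_{ji}(s_i)\qquad\text{and}\qquad p(\Theta|S,Y)\sum_{j=1}^Kw_j\prod_{i=1}^nq_{ji}(s_i).$$

The proof below reduces both problems to approximation by normal location mixtures. For the collapsed lower bound we then use the trigonometric moment method of Ma et al. (2025). For the collapsed upper bound we use the following result of Wu and Verdú (2010). If $G_N$ is the $N$-point Gauss–Hermite distribution associated with $\mathcal N(0,\sigma^2)$, then

$$\mathrm{KL}\big(G_N*\mathcal N(0,1)\,\|\,\mathcal N(0,1+\sigma^2)\big)\le C_\sigma\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^{2N}. \tag{17}$$

**Theorem 3.** *Assume (C1) and (C2), and let $M$ have rank $r\ge1$. There are positive constants $c$ and $C$, depending only on $I$ and $M$, such that, with probability 1, for every $K\ge1$,*

$$cK^{-4/r}\le\liminf_n\Delta_{n,K}\le\limsup_n\Delta_{n,K}\le CK^{-4/r},$$

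$$e^{-CK^{1/r}}\le\liminf_n\Delta^c_{n,K}\le\limsup_n\Delta^c_{n,K}\le Ce^{-cK^{1/r}}.$$

*In either family, the variational intervals have limiting coverage $1-\alpha$ if $K\to\infty$ with $n$, however slowly.*

*Proof.* Write $M=LL'$, where $L$ has $r$ columns and $L'I^{-1}L=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$. Put $z=L'\theta$ and $Z=(L'L)^{-1}L'X_{\{1,\dots,n\}}$, and let $\mathcal N_\mu$ be the normal distribution on $\mathbb R^r$ with mean $\mu$ and identity covariance matrix. Under $p$, in the limit, $\theta$ has density $\varphi$ and $Z|\theta\sim\mathcal N_z$.

The component of $X_{\{1,\dots,n\}}$ in the null space of $M$ tends to zero in $L^2(P)$. Thus (4b) becomes

$$\log(dP^\theta/dP)=z'Z-\tfrac12|z|^2+\varepsilon(\theta), \tag{18}$$

with the same bound on the remainder.

*Upper bounds.* Tilting $P$ by $e^{\mu'Z}$ gives a product distribution $P_{(\mu)}$. By (4c), its density is $\exp(\mu'Z-\frac12|\mu|^2+o(1))$, and every exponential moment of $Z$ under $P$ stays bounded. It follows from (18) that, for fixed $\mu_j$ and any weights $w_j$,

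$$\mathrm{KL}\Big(\sum_jw_jP_{(\mu_j)}\Big\|P^\theta\Big)\to\mathrm{KL}\Big(\sum_jw_j\mathcal N_{\mu_j}\Big\|\mathcal N_z\Big). \tag{19}$$

The left side is bounded uniformly over the weights and over bounded sets of $\theta$.

Let $N=\lfloor K^{1/r}\rfloor$. We may assume that $N$ is large, because Theorem 1 bounds the case $K=1$. In each coordinate take the nodes $\tan\{\pi(j/(N+1)-\frac12)\}$, $1\le j\le N$, and let the $\mu_j$ form the product grid. For $|\theta|\le c\sqrt N$ with $c$ small, the gap containing $z_l$ has length $\ell\le C(1+z_l^2)/N\le1$.

Put weights on the two ends of this gap so that their mean is $z_l$. Let $\zeta_1$ and $\zeta_2$ be independent copies of the resulting deviation from $z_l$. The $\chi^2$ divergence of the corresponding normal mixture from $\mathcal N(z_l,1)$ is

$$\mathbb Ee^{\zeta_1\zeta_2}-1\le\mathbb E(\zeta_1\zeta_2)^2\le\ell^4,$$

and this also bounds the Kullback–Leibler divergence. Multiply these weights over the coordinates to obtain $w_j(\theta)$.

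Take $q(\theta)$ to be the posterior distribution conditioned on $|\theta|\le c\sqrt N$, and take $q(S|\theta)=\sum_jw_j(\theta)P_{(\mu_j)}$. This distribution belongs to the first family. By (19), its limiting divergence is at most $Ce^{-c'N}+CN^{-4}$.

In the collapsed family the divergence equals $\mathrm{KL}(q(S)\|p(S))$. Take $q(S)=\sum_jw_jP_{(\mu_j)}$, with nodes and weights from the product of the $N$-point Gauss–Hermite distributions for $\mathcal N(0,\sigma_l^2)$. Bound $dp(S)/dP$ below by integrating $dP^\theta/dP$ against the posterior over $|\theta|\le R$. Use (18), let $n\to\infty$ as in (19), and then let $R\to\infty$. This gives

$$\limsup_n\Delta_{n,K}^c\le\mathrm{KL}\Big(\sum_jw_j\mathcal N_{\mu_j}\Big\|\bigotimes_l\mathcal N(0,1+\sigma_l^2)\Big),$$

which is at most $Ce^{-cN}$ by (17).

*Lower bounds.* Take a sequence in either family with bounded divergence, and a subsequence along which the weights converge. A component with positive limiting weight is bounded by a constant multiple of $q$, so its distribution of $S$ is contiguous to $P$. Lemma 2 applies to it, with $U$ containing all labels and $D_U$ non-random. Since $X_U$ is tight, $D_U$ is bounded. Along a further subsequence, the distribution of $Z$ in each such component therefore converges to some $\mathcal N_{\mu_j}$. By lower semicontinuity, it suffices to bound the divergences between the limiting distributions.

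In the first family, $\theta$ and $Z$ are independent within each component. Thus, in the limit, $Z$ given $\theta$ is a mixture of the $\mathcal N_{\mu_j}$. Let $\rho(z)=\min_j|z-\mu_j|$, and put $\tau=r^{-1}\mathbb E(|Z-z|^2\,|\,\theta)$, so that $\tau\ge1+\rho(z)^2/r$.

By the maximum entropy property of the normal distribution, the conditional divergence from $\mathcal N_z$ is at least

$$\tfrac r2(\tau-1-\log\tau)\ge c\min\{\rho(z)^4,1\}.$$

By (5), the total divergence is at least $-\log\mathbb E_\varphi\exp[-c\min\{\rho(z)^4,1\}]$. Under $\varphi$ the vector $z$ has a bounded density, so $\rho(z)\ge c'K^{-1/r}$ with probability at least $\frac12$. The first lower bound follows.

For the collapsed family, let $\beta$ be the total variation distance between $\sum_jw_j\mathcal N_{\mu_j}$ and $\bigotimes_l\mathcal N(0,1+\sigma_l^2)$. Put

$$\chi(\omega)=\sum_jw_je^{\mathrm i\omega'\mu_j},\qquad\chi_0(\omega)=\exp\Big(-\tfrac12\sum_l\sigma_l^2\omega_l^2\Big).$$

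Comparing characteristic functions gives $|\chi(\omega)-\chi_0(\omega)|\le2\beta e^{|\omega|^2/2}$.

Now let $N=\lfloor K^{1/r}\rfloor+1$, and let $\omega$ and $\tilde\omega$ range over $N^{-1/2}\{1,\dots,N\}^r$. The matrix $[\chi(\omega-\tilde\omega)]$ has rank at most $K<N^r$, so it is singular. The matrix $[\chi_0(\omega-\tilde\omega)]$ is a Kronecker product of Toeplitz matrices. By Poisson summation, their symbols satisfy

$$\sum_{j\in\mathbb Z}e^{-\sigma_l^2j^2/(2N)}e^{\mathrm ijx}\ge\frac{\sqrt{2\pi N}}{\sigma_l}\,e^{-\pi^2N/(2\sigma_l^2)},$$

so its smallest eigenvalue is at least $e^{-CN}$. The difference between the two matrices has norm at most $2\beta N^re^{rN/2}$. Hence $\beta\ge e^{-C'N}$, and Pinsker's inequality gives the second lower bound.

Finally, both infima are nonincreasing in $K$, so they tend to zero when $K\to\infty$ with $n$. Pinsker's inequality and (C1) give the statement about coverage. □

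A star graph on the labels is also a mixture of product distributions, so Theorems 1 and 3 may seem to conflict. The difference is that the centre of the star is one of the model's own labels. Under the posterior it is almost independent of $(\theta,X)$, and the free energy charges for any dependence imposed on it. Inequality (12) records that charge. The index of a mixture is summed out before the divergence is computed.

## 6 A NUMERICAL ILLUSTRATION

Case (2) in Table 1 of Wang and Titterington (2005) concerns the weights of three known normal components, and has

$$I=\begin{pmatrix}2.47&1.29\\1.29&0.91\end{pmatrix},\qquad I+M=\begin{pmatrix}5.83&3.33\\3.33&6.67\end{pmatrix}.$$

Table 1 below evaluates (1) and (14) from these rounded entries. No simulation is involved. Subsets of labels are chosen independently of the data, and each row applies to every sparse graph on the labels.

Table 1: Limiting variance, and coverage of nominal 95% intervals, for the first weight.

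| Structure | Variance | Coverage |
|---|---|---|
| $\Theta$ first, with no children | 0.24 | 0.56 |
| $\Theta$ last (collapsed) | 0.40 | 0.68 |
| $\Theta$ first, with 90% of the labels as children | 0.77 | 0.83 |
| $\Theta$ first, with all labels as children | 1.56 | 0.95 |

The second and fourth rows both join $\Theta$ to every label, and differ only in the direction of those edges. The third row shows that omitting a tenth of them already halves the reported variance.

## 7 CONCLUSION

In regular models, the inadequacy found by Wang and Titterington (2005) extends to a large class of structured approximations. Among the networks (2) with $o(n^2)$ edges, the limit is determined by the position of each latent variable relative to the parameter. Trees, blocks of size $o(n)$ and sparse autoregressive distributions on the latent variables leave it unchanged. To obtain the correct covariance matrix in this class, essentially all the missing information must belong to children of the parameter. Outside this class, a growing mixture of product distributions also succeeds, and it does so much faster when the parameter is collapsed.

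These results concern near-global optima in identifiable models of fixed dimension. They do not cover general networks with a positive density of edges, undirected graphs with no sparse triangulation, or networks that split the parameter into several nodes or restrict its dependence on its predecessors. Nor do they cover models whose latent variables remain dependent given the parameter, such as hidden Markov models.

## References

Fasano, A., Durante, D., and Zanella, G. (2022). Scalable and accurate variational Bayes for high-dimensional binary regression models. *Biometrika*, 109:901–919.

Giordano, R., Broderick, T., and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research*, 19(51):1–49.

Goplerud, M., Papaspiliopoulos, O., and Zanella, G. (2025). Partially factorized variational inference for high-dimensional mixed models. *Biometrika*, 112.

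Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Hoffman, M. D. and Blei, D. M. (2015). Stochastic structured variational inference. In *Proc. 18th International Conference on Artificial Intelligence and Statistics*.

Jaakkola, T. S. and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In Jordan, M. I., editor,*Learning in Graphical Models*. Kluwer, Dordrecht.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, Berlin.

Jain, V., Koehler, F., and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *Proc. 51st ACM Symposium on Theory of Computing*.

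Liu, J. and Li, M. (2025). Bend to mend: toward trustworthy variational Bayes with valid uncertainty quantification. arXiv:2512.22655.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B*, 44:226–233.

Ma, Y., Wu, Y., and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Transactions on Information Theory*, 71.

Pham, T. M., Le, D., and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Posner, E. C. (1975). Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 21:388–391.

Redner, R. A. and Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review*, 26:195–239.

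Saul, L. K. and Jordan, M. I. (1996). Exploiting tractable substructures in intractable networks. In *Advances in Neural Information Processing Systems 8*.

Sheng, S., Wu, B., Zhu, B., Chewi, S., and Pooladian, A.-A. (2025). Theory and computation for structured variational inference. Preprint.

Sung, J., Ghahramani, Z., and Bang, S.-Y. (2008). Latent-space variational Bayes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30:2236–2242.

Teh, Y. W., Newman, D., and Welling, M. (2007). A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 19*.

Walker, A. M. (1969). On the asymptotic behaviour of posterior distributions. *J. R. Statist. Soc. B*, 31:80–88.

Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. In *Proc. 10th International Workshop on Artificial Intelligence and Statistics*, pages 373–380.

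Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.*, 114:1147–1161.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conference on Communication, Control, and Computing*.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Statist. Soc. B*, 86. arXiv:2312.10607.
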